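# Subgroup Recovery by Federated Online Learning on Long Gaussian Streams: The Optimal Error Exponent and the Failure of Monotone Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated online learning (FOL) estimator of Li et al. (2025) clusters $K$ data sources by adding a pairwise minimax concave penalty to a renewable loss. Its guarantee requires the subgroups to be distinguishable from the first batch. We ask whether a long stream can replace this requirement. We study the global minimizer, with the fusion penalty only, in a Gaussian linear model with fixed dimension, fixed batch size and a common Gram matrix, under an upper bound on the concavity parameter. Suppose that there are more than one and fewer than $K$ subgroups, and let $m$ be the smallest subgroup size exceeding one. Over all deterministic tuning sequences tending to zero, the best polynomial decay of the misclustering probability after $b$ batches is $b^{-(m-1)/(K-1)}$. One explicit schedule attains this rate, up to logarithms, at every parameter value, and brings the estimator within $O_p(1/b)$ of the full-data oracle. The schedule cannot be made monotone: with two or more covariates, no non-increasing sequence recovers the subgroups consistently. No sequence recovers them almost surely.

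## 1. Introduction

Multisource streaming data arrive in batches at several sites, and old batches are often discarded. Some sites may share a regression model, but it is not known which. The FOL estimator of Li et al. (2025) learns this subgroup structure online. It replaces past data by a quadratic centered at the previous estimate and penalizes pairwise differences between sources.

The existing theory lets the batch sizes diverge and imposes a separation condition at every batch, including the first. The first estimate is then already correct with high probability. Yet one reason to collect a stream is to detect differences that a single batch cannot reveal. This leads to our question: *can FOL undo a wrong fusion without breaking up the correct ones?*

The two goals conflict for a reason particular to this estimator. Once sources are fused, the renewable loss retains nothing about their differences, so only one unusual batch can separate them. Under a pairwise penalty, removing one source from a cluster of size $j$ costs $j-1$ penalty terms. A wrong cluster of all $K$ sources is therefore more stable than a true subgroup of size $m<K$. If a true subgroup splits with probability $\alpha$ per batch, the wrong cluster splits with probability roughly $\alpha^{(K-1)/(m-1)}$. The latter probabilities must have an infinite sum, or the mistake may last forever.

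We answer the question for the global minimizer in a fixed-size Gaussian linear model, with deterministic tuning and no sparsity penalty (Conditions 1–3). Suppose that the number of subgroups lies strictly between $1$ and $K$.

1. No tuning sequence gives an error exponent larger than $(m-1)/(K-1)$, and none is almost surely consistent (Theorem 1).
2. With two or more covariates, every non-increasing or regularly varying sequence is inconsistent, however well separated the subgroups are (Theorem 2).
3. A schedule with periodic spikes attains the exponent without knowing the subgroups and without a separation condition. It also gives oracle efficiency (Theorem 3).

All proofs are in the Supplementary Material.

## 2. Literature Review

### 2.1. Fusion penalties and multisource data

Ma and Huang (2017) established oracle properties for local minimizers of concave pairwise fusion objectives, including the minimax concave penalty (MCP) of Zhang (2010). Marchetti and Zhou (2014) analyzed the two-point problem, and Stokell et al. (2021) studied global minimizers of a related objective. These works use a static sample. Li et al. (2025) brought pairwise fusion to streams. Their regime of diverging batch sizes differs from ours, and our results do not contradict their theorems.

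### 2.2. Online learning

Renewable estimation is due to Luo and Song (2020). Its penalized version (Luo et al. 2023), which FOL follows, omits the gradient of the historical loss. Gao et al. (2026) and Ham et al. (2026) point out that this omission leads to error bounds that grow exponentially with the number of batches. They restore the gradient and obtain better upper bounds for sparse regression. We instead determine what the unmodified estimator can achieve under the best tuning. We know of no earlier lower bound for renewable fusion, and no consistency result for it with a fixed batch size.

Several ideas have precedents. Stochastic proximal iterates can fail to identify an active structure (Poon et al. 2018, Duchi and Ruan 2021). The contrast between summable and non-summable escape probabilities underlies finite-memory testing (Cover 1969) and simulated annealing (Hajek 1988). Lemma 1 uses a symmetrization in the style of Zykov (1949), and a version of the margin property of optimal $k$-means partitions (Telgarsky and Vattani 2010).

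## 3. Methodology

### 3.1. Data and model

At batch $b$, source $k\in[K]$, where $K\ge2$, observes
$$
\mathbf y_b^{(k)}=\mathbf X_b^{(k)}\beta^{*(k)}+\varepsilon_b^{(k)},\qquad \beta^{*(k)}\in\mathbb R^p .
$$
The errors are independent $\mathcal N(0,I_n)$ vectors. The designs are deterministic, with $\mathbf X_b^{(k)\top}\mathbf X_b^{(k)}=n\Sigma$. Equality of the coefficient vectors defines a partition $\mathcal G$ of $[K]$ into $G$ subgroups.

Write $|\cdot|$ for the Euclidean or Frobenius norm. With the fusion penalty alone, the FOL estimator $\widehat{\mathbf B}_b=(\hat\beta_b^{(k)})_{k\in[K]}$ is the global minimizer of
$$
\frac{1}{2Knb}\sum_{k}\Big\{n(b-1)\big|\Sigma^{1/2}(\beta^{(k)}-\hat\beta_{b-1}^{(k)})\big|^2+\big|\mathbf y_b^{(k)}-\mathbf X_b^{(k)}\beta^{(k)}\big|^2\Big\}
+\sum_{k<l}\rho_a\big(|\beta^{(k)}-\beta^{(l)}|,\lambda_b\big).\tag{1}
$$
Here the MCP is
$$
\rho_a(z,\lambda)=\tfrac12a\lambda^2\,\psi\big(z/(a\lambda)\big),\qquad \psi(z)=1-(1-z)_+^2 .
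$$
The minimizer is almost surely unique (Section S1). Equality of its columns defines the estimated partition $\widehat{\mathcal G}_b$.

### 3.2. A spiked tuning schedule

We specify the tuning through
$$
h_b=b\lambda_b\sqrt{aKn}.
$$
For each power of two $t\ge2$, define the periods
$$
P_1=\lceil\log^5t\rceil,\qquad P_j=\big\lceil t^{(j-7/4)/(K-1)}\big\rceil\quad(2\le j\le K).
$$
The *level* of a batch $b\in(t,2t)$ is the largest $j$ for which $P_j$ divides $b-t$. It is $0$ if there is no such $j$. Set $h_1=1$ and
$$
h_b=\begin{cases}\sqrt{2\log t/(K-1)},& b\text{ has level }0,\\[2pt] P_j/\log t,& b\text{ has level }j\ge1,\\[2pt] t^{2/3},& b=t.\end{cases}\tag{2}
$$
The baseline is just low enough for wrong clusters to split. A spike exceeds the distance that sources in one subgroup can diffuse apart during its period. It is smaller than the distance that different subgroups drift apart in the same time.

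## 4. Theoretical Properties

### 4.1. Notations and definitions

Let $\mathcal E_b=\{\widehat{\mathcal G}_b\ne\mathcal G\}$. If $1<G<K$, let $m$ be the smallest subgroup size exceeding one. Otherwise put $m=K$. Define
$$
\kappa=\frac{m-1}{K-1}.
$$
Let $\widehat{\mathbf B}_b^{or}$ be the least squares estimator that uses all $b$ batches and knows $\mathcal G$. Constants $c,C>0$ may depend on the model and may change between occurrences.

### 4.2. Asymptotic properties

**Condition 1.** The model of Section 3.1 holds with $\Sigma$ positive definite. The quantities $K,p,n,\Sigma$ and the true coefficients are fixed as $b\to\infty$.

**Condition 2.** $0<a\,\sigma_{\max}(\Sigma)<2K$.

**Condition 3.** The sequence $\lambda_b>0$ is deterministic and tends to zero.

For the choice $a=3$ of Li et al. (2025), Condition 2 holds for every $K\ge2$ when $\Sigma=I$. It holds for $K\ge5$ when $\Sigma_{ij}=0.5^{|i-j|}$, the covariance in their simulations. Schedule (2) satisfies Condition 3.

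**Theorem 1.** *Under Conditions 1–3, suppose that $1<G<K$. Then:*

1. *For every $\epsilon>0$, $\Pr(\mathcal E_b)\ge b^{-\kappa-\epsilon}$ for infinitely many $b$.*
2. *With positive probability, $\mathcal E_b$ occurs infinitely often.*

Theorem 1 applies even to tuning chosen with knowledge of the true coefficients. The next result rules out the usual decreasing choices.

**Theorem 2.** *Under Conditions 1–3, suppose that $1<G<K$ and that*
$$
\limsup_{t\to\infty}\ \max_{t\le b\le t+t/\log t}\lambda_b/\lambda_t\le1.\tag{3}
$$
*If $p\ge2$, or if $p=1$ and $\kappa<1/2$, then $\Pr(\mathcal E_b)$ does not tend to zero.*

Every non-increasing sequence satisfies (3), as does every regularly varying one. The dimension enters as in Pólya's recurrence theorem. When $p\ge2$, a source that leaves its subgroup by chance may take a very long time to return.

**Theorem 3.** *Under Conditions 1 and 2, use schedule (2). For every value of the true coefficients:*

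1. *$\Pr(\mathcal E_b)=O\big(b^{-\kappa}(\log b)^{5+pK/2}\big)$.*
2. *$|\widehat{\mathbf B}_b-\widehat{\mathbf B}_b^{or}|=O_p(1/b)$.*

Together, Theorems 1 and 3 show that, when $1<G<K$,
$$
\max_{(\lambda_b)}\ \liminf_{b\to\infty}\frac{-\log\Pr(\widehat{\mathcal G}_b\ne\mathcal G)}{\log b}=\frac{m-1}{K-1},
$$
where the maximum is over sequences satisfying Condition 3. The exponent does not depend on the separation, the batch size or the dimension. With eight sources in four pairs, as in Example 3 of Li et al. (2025), it equals $1/7$.

This slow rate is caused by the omitted gradient. If the gradient is retained, the least squares surrogate equals the full-data loss up to a constant (Ham et al. 2026, Remark 1). The decreasing sequence $\lambda_b=b^{-1/4}$ then gives $\Pr(\mathcal E_b)\le Ce^{-c\sqrt b}$; see the end of Section S1.

## 5. Discussion and Conclusions

In the model studied here, FOL can learn subgroups that no single batch distinguishes. With $1<G<K$ and $p\ge2$, it can do so only if the penalty repeatedly jumps upward, and its error probability cannot decay faster than $b^{-\kappa+o(1)}$. Schedule (2) establishes the sharp exponent, but it is an asymptotic construction. In practice, the comparison above favors storing the historical gradient.

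Theorems 1 and 2 persist when a vanishing sparsity penalty is added, provided that the true coefficients and their averages over sources are nonzero (Remark 1). We have not treated data-driven tuning, local minimizers, random designs or non-Gaussian responses. Theorem 2 also leaves open the case where $p=1$ and the only non-singleton subgroup contains a strict majority of the sources.

# Supplementary Material

## S1. Reduction to interacting random walks

Write $\Sigma=O\Lambda O^\top$, with $O$ orthogonal and $\Lambda$ diagonal, and let $W=\sqrt n\,\Lambda^{1/2}O^\top$. Put
$$
\mu_k=W\beta^{*(k)},\qquad Z_{b,k}=W^{-\top}\mathbf X_b^{(k)\top}\mathbf y_b^{(k)},\qquad S_{b,k}=bW\hat\beta_b^{(k)},\qquad S_0=0.
$$
The $Z_{b,k}$ are independent $\mathcal N(\mu_k,I_p)$ vectors. Let $(\mathcal F_b)$ be their filtration.

Multiply (1) by $Knb^2$ and complete the square. This gives
$$
Y_b=S_{b-1}+Z_b,\qquad S_b=\arg\min_x F_{h_b}(x;Y_b),\tag{4}
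$$
where
$$
F_h(x;y)=\tfrac12|x-y|^2+\sum_{k<l}\pi(x_k-x_l),\qquad \pi(v)=\tfrac12h^2\psi(|v|_*/h),\qquad |v|_*=\sqrt{K/a}\,|\Lambda^{-1/2}v|.
$$
Let $\omega=\sqrt{a\sigma_{\min}(\Sigma)/K}$. Condition 2 gives $|v|/\sqrt2<|v|_*\le|v|/\omega$ for $v\neq0$. Condition 3 gives $h_b=o(b)$.

For $A\subseteq[K]$, the *$A$-system* is recursion (4) run on the sources in $A$ alone, with the same $\pi$ and the same noise. The function $|y|^2/2-\min_xF_h(x;y)$ is finite and convex, and every minimizer $x$ is a subgradient of it at $y$. The minimizer is therefore unique for almost every $y$. Each $Y_b$ has a conditional density, so every system is almost surely well defined.

For a configuration $y=(y_k)_{k\in A}$, write $\bar y$ for its mean and $y^\circ=(y_k-\bar y)_{k\in A}$. Call $y$ *fused* if $y^\circ=0$. An *axis* is a signed coordinate vector of $\mathbb R^p$. For $j=|A|\ge2$, define
$$
N(y)=\max_{\emptyset\ne A'\subsetneq A}\frac{\big|\sum_{k\in A'}y_k^\circ\big|}{g(|A'|)},\qquad g(i)=\sqrt{i(j-i)/j}.
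$$
The Cauchy–Schwarz inequality gives $N(y)\le|y^\circ|$.

**Lemma 1.** *Let $|A|=j\ge2$, let $x$ minimize $F_h(\cdot\,;y)$ on $A$, and put $C_0=2K+2$.*

*(a) $|x-y|\le Kh$. If $A$ splits into two parts whose $y$-points are at distance at least $C_0h$ from each other, then $x$ minimizes the objective of each part separately.*

*(b) For every axis $e$ and convex differentiable $\phi$, $\sum_k\phi(\langle x_k,e\rangle)\le\sum_k\phi(\langle y_k,e\rangle)$. Also $\bar x=\bar y$ and $\langle x^\circ,y^\circ\rangle\ge|x^\circ|^2$. In particular, $|x^\circ|\le|y^\circ|$, $|x|\le|y|$, and each $x_k$ lies in the smallest coordinate box containing the $y_l$.*

*(c) If $|y_k-y_l|\le h/C_0$, then $x_k=x_l$.*

*(d) If $x$ is not fused, then $|x^\circ|\ge\omega h/2$ and $|y^\circ|\ge\sqrt{j-1}\,h$.*

*(e) Let $A'=A\setminus\{k\}$. If $|y_k-\bar y_{A'}|>\sqrt j\,h$, then $x$ is not fused. If also $\operatorname{diam}y_{A'}\le h/C_0$, then $x_k=y_k$ and $x_l=\bar y_{A'}$ for $l\in A'$.*

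*(f) There is $C_1=C_1(K)$ such that $N(y)\ge C_1h$ implies $N(x)\ge N(y)$.*

*Proof.* (a) The bound follows from $F_h(x;y)\le F_h(y;y)\le K^2h^2/2$. Consider $x$ and a concatenation of minimizers for the two parts. In both, all distances between the parts are at least $2h$, so all cross penalties equal $h^2/2$. Comparing the two objective values proves the claim.

(b) Move each $x_k$ by $-\theta\phi'(\langle x_k,e\rangle)e$. For small $\theta>0$, no pairwise $|\cdot|_*$-distance increases, because $\phi'$ is monotone and $\Lambda$ is diagonal. Optimality therefore gives
$$
\sum_k\langle y_k-x_k,e\rangle\,\phi'(\langle x_k,e\rangle)\ge0.
$$
Convexity yields the first claim. The others follow by taking $\phi(z)=z$, $\phi(z)=(z-\langle\bar x,e\rangle)^2$ and $\phi(z)=(z-z_0)_+^2$.

(c) Suppose that $v=x_k-x_l\ne0$. Neither replacing $x_k$ by $x_l$ nor replacing $x_l$ by $x_k$ decreases $F_h$. Add the two inequalities. The penalties involving other sources cancel, leaving
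$$
2\pi(v)\le\langle v,y_k-y_l\rangle\le h|v|/C_0 .
$$
By (a), $|v|\le(2K+1)h$. Since $\psi(z)\ge\min(z,1)$, we get $2\pi(v)\ge h|v|/(2K+1)$, a contradiction.

(d) Suppose that $x^\circ\ne0$ and all $|x_k-x_l|_*<h$. The second derivative of $s\mapsto F_h(\bar x+sx^\circ;y)$ at $s=1$ is
$$
|x^\circ|^2-\sum_{k<l}|x_k-x_l|_*^2<(1-j/2)|x^\circ|^2\le0,
$$
which contradicts minimality. Hence some pair satisfies $|x_k-x_l|_*\ge h$, and so $|x^\circ|\ge\omega h/2$. By subadditivity of $\pi$, each other source contributes at least $h^2/2$ through its penalties with this pair. Thus $F_h(x;y)\ge(j-1)h^2/2$. The fused competitor has value $|y^\circ|^2/2$, which proves the second bound.

(e) We have $|y^\circ|^2=|y_{A'}^\circ|^2+\frac{j-1}{j}|y_k-\bar y_{A'}|^2$. The configuration in the statement has value at most $\{|y^\circ_{A'}|^2+(j-1)h^2\}/2<|y^\circ|^2/2$, so $x$ is not fused. Under the diameter bound, (c) fuses $A'$, and the proof of (d) shows that the penalty equals $(j-1)h^2/2$. Minimizing the quadratic term identifies $x$.

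(f) Let $A'$ attain $N=N(y)$, and put $i=|A'|$. Let $e$ be the unit vector along $\sum_{A'}y_k^\circ$. Comparing $A'$ with $A'\setminus\{k\}$ and $A'\cup\{l\}$ gives, for $k\in A'$ and $l\notin A'$,
$$
\langle y_k-y_l,e\rangle\ge N\{2g(i)-g(i-1)-g(i+1)\}.
$$
The factor in braces is positive because $g$ is strictly concave. For large $C_1$, part (a) applies to this split. By (b), both part means are preserved, so $N(x)\ge N$. ∎

**Lemma 2.** *Start an $A$-system from any state at time $s$. For an axis $e$, put $v=\max_{k\in A}\langle\mu_k,e\rangle$ and $z_0=\max_{k\in A}\langle S_{s,k},e\rangle$. For $L\ge1$ and $z>0$,*
$$
\Pr\big\{\langle Y_{s+u,k},e\rangle>z_0+uv+z\text{ for some }k\in A,\ 1\le u\le L\big\}\le Ke^{-z^2/(2L)}.
$$

*Proof.* Put $\theta=z/L$ and
$$
M_u=\sum_{k\in A}\exp\big\{\theta(\langle Y_{s+u,k},e\rangle-z_0-uv)-u\theta^2/2\big\},
$$
using $S_s$ in place of $Y_s$ when $u=0$. By Lemma 1(b), this is a nonnegative supermartingale, and $M_0\le K$. On the stated event it exceeds $e^{z^2/(2L)}$. The maximal inequality for nonnegative supermartingales finishes the proof. ∎

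Let $|\cdot|_\infty$ denote the largest absolute entry. Fix $\delta>0$ such that $|\mu_k-\mu_l|_\infty\ge10\delta$ for sources in different subgroups.

Given $T$, let $(\tilde S,\tilde Y)$ agree with $(S,Y)$ up to time $T$, and afterwards run each subgroup as a separate system. Define
$$
H_T=\{|S_T-T\mu|_\infty\le2\delta T\},\qquad E_T=\{|\tilde Y_b-b\mu|_\infty\le3\delta b\text{ for all }b>T\}.
$$

**Lemma 3.** *For all large $T$, $\Pr(H_T)>0$, and $\Pr(E_T^c\mid\mathcal F_T)\le Ce^{-\delta^2T/2}$ on $H_T$. On $E_T$, we have $S_b=\tilde S_b$ and $|S_b-b\mu|_\infty\le3\delta b$ for all $b>T$.*

*Proof.* The vector $Y_T$ has a positive density and $|S_T-Y_T|\le Kh_T=o(T)$. Hence $\Pr(H_T)>0$.

Apply Lemma 2 to each subgroup and axis, with $L=b-T$ and $z=\delta b$. On $H_T$, the bound defining $E_T$ fails at time $b$ with conditional probability at most $Ce^{-\delta^2b/2}$. Sum over $b>T$.

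On $E_T$, different subgroups in $\tilde Y_b$ are at distance at least $4\delta b\ge C_0h_b$. The last claims follow by induction from Lemma 1(a) and (b). ∎

*The gradient-retaining comparison.* If the historical gradient is retained, (4) holds with $Y_b=\sum_{r\le b}Z_r$. Take $\lambda_b=b^{-1/4}$, so that $h_b\asymp b^{3/4}$. With probability at least $1-Ce^{-c\sqrt b}$, we have $|Y_b-b\mu|\le h_b/(2C_0)$. For large $b$, Lemma 1(a) and (c) then give $\widehat{\mathcal G}_b=\mathcal G$.

## S2. Proofs of Theorems 1 and 2

Fix a large $T$, so that $E=H_T\cap E_T$ has positive probability. Let $A$ be a subgroup of size $m$, fix $k\in A$ and an axis $e$, and put $A'=A\setminus\{k\}$. Write $\bar\Phi$ for the standard normal upper tail.

**Proof of Theorem 1.** Let $V_b=\{|S_b-b\mu|_\infty\le3\delta b\}$. This event contains $E$ for $b\ge T$.

Suppose that $b$ is large, $V_{b-1}$ holds and $|Z_b-\mu|_\infty\le\delta b$. Then Lemma 1(a) shows that the subgroups are updated separately. By Lemma 1(e), $A$ splits if $|\langle Y_{b,k}-\bar Y_{b,A'},e\rangle|>\sqrt m\,h_b$. This inner product is conditionally normal with variance $m/(m-1)$. Consequently,
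$$
\Pr(\mathcal E_b\mid\mathcal F_{b-1})\ge\bar\Phi(\sqrt{m-1}\,h_b)-Ce^{-\delta^2b^2/2}\quad\text{on }V_{b-1}.\tag{5}
$$

Now let $\alpha_b=\Pr(|Z_b^\circ|\ge\sqrt{K-1}\,h_b)$, with centering over all $K$ sources. The Gaussian tail bound gives
$$
\alpha_b\le C\exp\{-(K-1)h_b^2/2+Ch_b\}.\tag{6}
$$

*Case 1: $\sum_b\alpha_b<\infty$.* Choose $T'$ with $\sum_{b>T'}\alpha_b<1/2$. With positive probability, $|Y_{T'}^\circ|<\sqrt{K-1}\,h_{T'}$ and $|Z_b^\circ|<\sqrt{K-1}\,h_b$ for all $b>T'$. By Lemma 1(d), all sources are then fused forever. Since $G>1$, both conclusions follow.

*Case 2: $\sum_b\alpha_b=\infty$.* By (6),
$$
\liminf_{b\to\infty}\frac{h_b^2}{\log b}\le\frac2{K-1}.\tag{7}
$$
Take expectations in (5) along a subsequence realizing this limit inferior. This gives $\Pr(\mathcal E_b)\ge b^{-\kappa-o(1)}$ along the subsequence, which proves part 1.

Since $m<K$, (6) also gives $\alpha_b\le C\bar\Phi(\sqrt{m-1}\,h_b)$. The conditional probabilities in (5) therefore have an infinite sum on $E$. By Lévy's conditional Borel–Cantelli lemma (Williams 1991, Theorem 12.15), adapted events occur infinitely often almost surely where their conditional probabilities have an infinite sum. This proves part 2. ∎

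**Proof of Theorem 2.** Suppose that $\Pr(\mathcal E_b)\to0$. Then (5) forces $h_b\to\infty$, and Case 1 above is impossible. By (3) and (7), there are arbitrarily large $t$ such that, with $L=\lfloor t/\log t\rfloor$,
$$
h_b\le\bar h\quad(t\le b\le t+L),\qquad \bar h^2=\frac{(2+o(1))\log t}{K-1}.
$$
We show that $\tilde S_{b,A}$ is rarely fused in this window. Define
$$
U(y)=\begin{cases}\max\{0,\ \log(N(y)/(C_1\bar h))\},&p\ge2,\\ \max\{0,\ N(y)/(C_1\bar h)-1\},&p=1,\end{cases}\qquad U_b=U(\tilde S_{b,A}).
$$

*The process $U_b$ is a submartingale in the window.* Let $w$ be the normalized subset sum attaining $N(\tilde S_{b,A})$. The next batch adds a standard normal vector $\xi$ to it, because all sources in $A$ have the same mean. We have $\mathbb E|w+\xi|\ge|w|$. For $p\ge2$, subharmonicity also gives $\mathbb E\log|w+\xi|\ge\log|w|$. Adding the batch thus does not decrease $U$ in conditional mean. By Lemma 1(f), the minimization does not decrease it either.

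*It increases from a fused state.* Put $r=\lceil5C_1\bar h\rceil+1$ and $\zeta_i=\langle Z_{i,k}-\bar Z_{i,A'},e\rangle$. Suppose that $\tilde S_{b,A}$ is fused, where $t\le b\le t+L-r$. Consider the event
$$
\zeta_{b+1}>\sqrt m\,\bar h,\qquad \zeta_{b+i}\ge1\ \ (2\le i\le r),\qquad \operatorname{diam}Z_{b+i,A'}\le1\ \ (1\le i\le r).
$$
Its constraints are independent, so its probability is at least
$$
q=\bar\Phi(\sqrt{m-1}\,\bar h)\,c^r=t^{-\kappa+o(1)}.
$$
For large $t$, all $h_b$ in the window exceed $C_0$. On this event, Lemma 1(e) therefore applies at each of the $r$ steps. Source $k$ ends at distance at least $5C_1\bar h$ from the fused remainder. Hence $N(\tilde S_{b+r,A})\ge3C_1\bar h$ and $U_{b+r}\ge1$.

Combining these two facts and telescoping gives
$$
q\sum_{b=t}^{t+L-r}\Pr(\tilde S_{b,A}\text{ is fused})\le\sum_{b=t}^{t+L-r}\mathbb E(U_{b+r}-U_b)\le r\,\mathbb EU_{t+L}.
$$
Lemma 1(b) gives $\mathbb E|\tilde S_{b,A}^\circ|^2\le Cb$. Thus $\mathbb EU_{t+L}$ is $O(\log t)$ for $p\ge2$ and $O(\sqrt t)$ for $p=1$.

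The average fusion probability in the window is therefore at most $t^{\kappa-1+o(1)}$ for $p\ge2$, and at most $t^{\kappa-1/2+o(1)}$ for $p=1$. It tends to zero under the stated assumptions. Since $S=\tilde S$ on $E$, some batch in each window has $\Pr(\mathcal E_b)\ge\Pr(E)-o(1)$. This is a contradiction. ∎

**Remark 1.** Add the coordinatewise MCP of Li et al. (2025) to (1), with deterministic tuning tending to zero. Suppose that no entry of any $\beta^{*(k)}$, or of their average, is zero. Then Theorems 1 and 2 still hold.

Indeed, the added term is $o(b^2)$ on the scale of (4), so minimizers remain within $o(b)$ of $Y_b$. If the entries of all $W^{-1}Y_{b,k}/b$ are bounded away from zero and $b$ is large, the minimizers of both objectives lie where this term is constant. They therefore coincide. For small $\delta$, this covers the events used in Lemma 3 and (5). In Case 1, require in addition that $|\bar Y_b-b\bar\mu|\le\delta b$ for all $b\ge T'$, with $T'$ large. The joint event still has positive probability, because $\bar Z_b$ is independent of $Z_b^\circ$.

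## S3. Proof of Theorem 3

Use schedule (2). Let $t$ be a large power of two, and write $h=\sqrt{2\log t/(K-1)}$. Every batch in $(t,2t)$ has $h_b\ge h$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(t^{-c})$ for every $c$, uniformly over the starting states and times involved. This property is preserved by intersections of polynomially many events.

The main step shows that, from any starting state, collisions delay the sources only slightly.

**Proposition 1.** *Let $1\le j\le K$, $|A|\le j$ and $\epsilon>0$. Put $D_j=t^{(j-1)/(K-1)}+\log^5t$. Suppose that $t\le s\le s+u<2t$ and that $(s,s+u]$ contains no batch of level above $j$. Started from any state at time $s$, the $A$-system satisfies, w.o.p.,*
$$
|S_{s+u}-S_s-u\mu_A|\le\epsilon(u+D_j).
$$

*Proof.* We use induction on $j$. A single source performs a Gaussian random walk, whose deviation is at most $\sqrt u\log t$ w.o.p. This proves the case $j=1$. The same bound controls the mean of any system, by Lemma 1(b).

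Let $j\ge2$, take $\epsilon\le1$ small, and drop the subscript $A$. Put
$$
\ell=\lceil D_{j-1}\rceil,\qquad P=P_j,\qquad R=P/\log t .
$$
Then $\ell=o(R)$, $R=o(P)$ and $P=o(D_j)$. In this proof, a *spike* is a batch of level $j$. Spikes in the window are $P$ apart and have $h_b=R$. All other batches in the window have $h_b=o(\ell)$.

The following statements hold simultaneously w.o.p.:

- $|Z_b-\mu|\le\log t$ throughout the window.
- The induction hypothesis holds for every subset of $A$ of size less than $j$, started from its actual state at any time in the window, over every interval without a spike.

Steps 1 and 2 are deterministic consequences of these statements. In particular, a spike moves $S$ by at most $2KR$, and any other batch moves it by $o(\ell)$.

**Step 1: motion outside a small ball.** Put $C_2=K^2(2|\mu|+7)$. Call time $b$ *crowded* if $|A|=j$ and $|S_b^\circ|\le C_2\ell$.

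Suppose that $|A|=j$ and $b$ is not crowded. Then $A$ splits into two parts at distance at least $C_2\ell/K^2$. Run them separately for at most $\ell$ steps without a spike. By induction, each part moves by at most $(|\mu|+2)\ell$, so their $Y$-points remain at distance at least $\ell$. By Lemma 1(a), the separate runs coincide with the joint run. The displacement therefore differs from its drift by at most $4\epsilon\ell$. If $|A|<j$, this bound follows directly by induction.

Concatenate such blocks. If $[b,b')$ contains no crowded time and $(b,b']$ contains no spike, then
$$
|S_{b'}-S_b-(b'-b)\mu|\le4\epsilon(b'-b+\ell).\tag{8}
$$
If spikes are allowed, the bound becomes $5\epsilon(b'-b)+CR$, because $R=o(P)$. This proves the proposition when no time is crowded.

Otherwise, let $\sigma$ and $\sigma'$ be the first and last crowded times in $[s,s+u]$, and put $\nu=|\mu^\circ|$. Applying the preceding bound before $\sigma$ and after $\sigma'$ gives
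$$
|S_{s+u}^\circ-S_s^\circ-u\mu^\circ|\le5\epsilon u+CR+\nu(\sigma'-\sigma).
$$
Since $\epsilon$ is arbitrary, it remains to show that $\sigma'-\sigma=o(D_j)$ w.o.p. when $\nu>0$.

**Step 2: the system is fused at every spike in $(\sigma,\sigma']$.** Let $b$ be a spike preceded by a crowded time in $[b-P,b)$, and let $b-u'$ be the last such time. Suppose that $S_b$ is not fused. We show that no time from $b$ onward in the window is crowded.

Write $x=S_b^\circ$ and $y=Y_b^\circ$. By (8),
$$
y=u'\mu^\circ+\xi,\qquad|\xi|\le4\epsilon u'+C\ell .
$$
Lemma 1(a), (b) and (d) give
$$
\omega R/2\le|x|\le|y|\le C_3|x|,\qquad C_3=1+2K/\omega .
$$
Thus $u'\ge cR$, and so $|\xi|\le5\epsilon u'$ for large $t$.

Take $\epsilon\le\nu/(20C_3)$. Then $u'\nu\le2|y|\le2C_3|x|$. Define $\Psi(z)=\langle z,\mu^\circ\rangle/\nu$, which satisfies $\Psi(z)\le|z^\circ|$. By Lemma 1(b),
$$
u'\nu\,\Psi(x)=\langle x,y\rangle-\langle x,\xi\rangle\ge|x|^2-5\epsilon u'|x|\ge|x|^2/2 .
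$$
Hence $\Psi(S_b)\ge|x|/(4C_3)\ge cR$.

Applying (8) successively for $0\le i<P$ gives
$$
\Psi(S_{b+i})\ge\Psi(S_b)+(\nu-4\epsilon)i-4\epsilon\ell>C_2\ell ,
$$
so none of these times is crowded. The next spike reduces $\Psi$ by $O(R)=o(P)$, which leaves $\Psi(S_{b+P})\ge\Psi(S_b)$. The argument can be repeated until the window ends.

It follows that the system is fused at the first spike in $(\sigma,\sigma']$. A fused time is crowded, so the same reasoning applies to each later spike in that interval.

**Step 3: escape from a fused state.** Suppose that $b$ and $b+P$ are spikes and $S_b$ is fused. We claim that
$$
\Pr(S_{b+P}\text{ is not fused}\mid\mathcal F_b)\ge q:=P\,t^{-(j-1)/(K-1)}\log^3t.\tag{9}
$$

Choose an axis $e$ along which the $\mu_l$, $l\in A$, are not all equal. Let $k$ maximize $\langle\mu_l,e\rangle$, and put
$$
A'=A\setminus\{k\},\qquad v=\langle\mu_k,e\rangle,\qquad d=\langle\mu_k-\bar\mu_{A'},e\rangle>0 .
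$$
The variables $\zeta_r=\langle Z_{r,k}-\bar Z_{r,A'},e\rangle$ are independent $\mathcal N(d,j/(j-1))$.

Call $\tau\in(b,b+P/2]$ *eligible* if, for each $1\le i<j$, the interval $[\tau,\tau+P_i/(8K)]$ contains no batch of level $i$. Each level excludes a fraction at most $1/(8K)+o(1)$ of the times. At least $P/4$ times are therefore eligible.

For eligible $\tau$, let $\Gamma_\tau$ be the intersection of the following events.

(i) $|Z_r^\circ|<\sqrt{j-1}\,h$ for $b<r<\tau$.

(ii) $\zeta_\tau>\sqrt j\,h$.

(iii) $\zeta_{\tau+1}+\dots+\zeta_{\tau+i}\ge id/2$ for every $i\ge1$.

If $j\ge3$, put $w=\lceil t^{(j-9/4)/(K-1)}\rceil$ and include two more events.

(iv) $\operatorname{diam}Z_{r,A'}\le h/C_0$ for $\tau\le r\le\tau+\log t$, and $|Z^\circ_{r,A'}|<\sqrt{j-2}\,h$ for $\tau<r\le\tau+w$.

(v) Start the $A'$-system and the $\{k\}$-system at the origin at time $\tau+w$. After $i$ steps, for every $i\ge1$ with $\tau+w+i<b+P$, the $e$-coordinates of the $Y$-points of $A'$ are at most $iv+wd/8$, and that of $k$ is at least $iv-wd/8$.

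Event (i) fails with probability at most $Pt^{-(j-1)/(K-1)+o(1)}=o(1)$. Event (iv) fails with probability at most $Ct^{-c}\log t+wt^{-(j-2)/(K-1)+o(1)}=o(1)$. Event (v) fails with probability $o(1)$ by Lemma 2, because $w^2/P\to\infty$. Event (iii) has a fixed positive probability, because a random walk with positive drift stays nonnegative with positive probability.

These four events are jointly independent of $\zeta_\tau$. Therefore
$$
\Pr(\Gamma_\tau)\ge c\,\bar\Phi\Big(\sqrt{j-1}\,h-d\sqrt{(j-1)/j}\Big)\ge t^{-(j-1)/(K-1)}e^{c\sqrt{\log t}} .
$$
The $\Gamma_\tau$ are disjoint, since (ii) implies $|Z_\tau^\circ|>\sqrt{j-1}\,h$. Their union thus has probability at least $q$.

It remains to check that $\Gamma_\tau$ implies escape. By (i) and Lemma 1(d), the system is fused at time $\tau-1$. Consider the later times $r<b+P$ in three ranges.

- For $\tau\le r\le\tau+\log t$, the level is $0$ by eligibility. Lemma 1(e) leaves $k$ unmoved by the penalty and keeps $A'$ fused.
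- For $\tau+\log t<r\le\tau+w$, or for all remaining $r$ if $j=2$, the lead of $k$ over the mean of $A'$ is at least $(r-\tau)d/2$. Eligibility gives $h_r=o(r-\tau)$ uniformly, and $\operatorname{diam}Y_{r,A'}=O(h)$. The two parts are updated separately by Lemma 1(a), and $A'$ stays fused by Lemma 1(d).
- For $j\ge3$ and $r>\tau+w$, event (v) keeps $k$ at least $wd/4$ ahead of every source in $A'$. Since $h_r\le P_{j-1}/\log t=o(w)$, the parts are again updated separately.

Thus no minimization between $\tau$ and $b+P-1$ changes the position of $k$ or the mean of $A'$. By (ii) and (iii),
$$
\langle Y_{b+P,k}-\bar Y_{b+P,A'},e\rangle\ge Pd/4>\sqrt j\,R .
$$
Lemma 1(e) now proves (9).

**Step 4: conclusion.** Let $n_0=\lceil\log^2t/q\rceil$. By (9), the probability of being fused at $n_0+1$ given consecutive spikes is at most $(1-q)^{n_0}\le e^{-\log^2t}$. A union bound and Step 2 give, w.o.p.,
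$$
\sigma'-\sigma\le(n_0+1)P\le D_j/\log t+2P=o(D_j).
$$
This completes the induction. ∎

**Proof of Theorem 3.** We first show that, along powers of two, $\Pr(H_T^c)$ decreases faster than every power of $T$.

Let $T_0$ be the largest power of two not exceeding $\sqrt T$. Lemma 1(b) gives $|S_{T_0}|\le\sum_{b\le T_0}|Z_b|$, which is $o(T)$ with the required probability. For each power of two $t\in[T_0,T/2]$, apply Proposition 1 with $j=K$, $s=t$ and $u=t-1$. Lemma 1(a) bounds the effect of the penalty at batch $2t$ by $O(t^{2/3})$. Hence, w.o.p.,
$$
|S_{2t}-S_t-t\mu|\le3\epsilon t .
$$
Summing over $t$ with $\epsilon=\delta/3$ proves the assertion. By Lemma 3, the same probability bound holds for the complement of $H_T\cap E_T$.

Now let $b\in[t,2t)$, and take $T$ to be the largest power of two not exceeding $\sqrt t$. Then $H_T\cap E_T$ holds w.o.p. On this event, $S=\tilde S$ and different subgroups have different estimates at time $b$. We need only bound the probability that a subgroup is split in $\tilde S_b$.

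On $H_T$, Lemma 2 shows that each subgroup in $\tilde Y_t$ has diameter $O(\sqrt t\log t)$ w.o.p. Since $h_t=t^{2/3}$, Lemma 1(c) fuses it at time $t$.

Starting from a fused state, its diameter after $P_1$ further batches is $O(\sqrt{P_1}\log t)=O(\log^{7/2}t)$ w.o.p., again by Lemma 2. At the times $t+iP_1\in(t,2t)$, the tuning value is at least $\log^4t$. By Lemma 1(c) and a union bound, every subgroup is fused at all these times w.o.p.

By Lemma 1(d), a subgroup $A$ can then be split at time $b$ only if
$$
|Z_{r,A}^\circ|\ge\sqrt{|A|-1}\,h
$$
at one of the last $P_1$ batches. For a non-singleton subgroup, $|A|\ge m$, and $|Z_{r,A}^\circ|^2$ is central chi-squared with at most $pK$ degrees of freedom. Consequently,
$$
\Pr(\mathcal E_b)\le CP_1h^{pK}e^{-(m-1)h^2/2}+O(t^{-2})=O\big(b^{-\kappa}(\log b)^{5+pK/2}\big).
$$
This proves part 1.

For part 2, fix a large power of two $T$, and let $k$ belong to subgroup $A$. The oracle satisfies $bW\hat\beta_b^{or(k)}=\sum_{r\le b}\bar Z_{r,A}$. After time $T$, the mean of $\tilde S_A$ has these same increments. Thus, for $b>T$, on $H_T\cap E_T\cap\mathcal E_b^c$,
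$$
bW\big(\hat\beta_b^{(k)}-\hat\beta_b^{or(k)}\big)=\bar S_{T,A}-\sum_{r\le T}\bar Z_{r,A}.
$$
The right side does not depend on $b$. Since $\Pr(\mathcal E_b)\to0$ and $\Pr(H_T\cap E_T)\to1$ along powers of two, the left side is bounded in probability. ∎
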